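# Strong Stationarity for Boundary Control of Elastoplasticity with Generic Smooth Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal control of static and time-discrete elastoplasticity with linear kinematic hardening by boundary tractions. For a homogeneous material with a semialgebraic yield criterion, there is an open and dense set of smooth body forces (one per time step) for which the control-to-state map is continuously Fréchet differentiable on the whole control space. Every local minimizer is then strongly stationary, under arbitrary closed convex control constraints, and its multipliers are the unique solution of a linear system. For the static von Mises model, the same holds for every smooth body force, including zero, after an arbitrarily small polynomial perturbation of the yield stress. In the homogeneous, isotropic planar case, it holds for every polynomial force that is not both divergence-free and curl-free. An example shows that some condition on the data is necessary.

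**Mathematics Subject Classification (2020).** 49K20, 49J40, 74C05, 35B65, 14P10.

**Keywords.** Elastoplasticity, Boundary Control, Strong Stationarity, Biactive Set.

## 1. Introduction

The subject of this article is the optimal control of elastoplastic bodies by forces acting on their boundary. The state equation is a variational inequality (VI) of the second kind. Its solution operator can lose differentiability when the *biactive set* has positive measure. In the von Mises model, this is the part of the body that is at yield but does not flow.

Several stationarity concepts are in use for such problems, and they differ in what they require on the biactive set. For static plasticity, C-stationarity was established in [11, 13] and Bouligand (B-) stationarity in [14]. For the time-continuous model, a weakly stationary system was derived in [18]. The sharpest concept, *strong stationarity*, was obtained by Herzog, Meyer and Wachsmuth [14] and by Christof, Meyer, Schweizer and Turek [5]. Both results need controls that act in the whole body, and both add an artificial tensor-valued control. A related result for shear-thickening fluids [10] also uses unconstrained distributed controls.

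Two limitations of this theory are stressed in [5]. First, it does not cover boundary controls, for which strong stationarity can fail in the obstacle problem [16]. Second, strong stationarity systems may be overdetermined, and their numerical solution is left there as an open problem. Mignot's theorem [17] on the almost everywhere Gâteaux differentiability of Lipschitz maps helps with neither point, since an optimal control may well be one of the exceptional loads.

We show that, for generic smooth data, there are no exceptional boundary loads. The control-to-state map is then of class $C^1$ on the entire control space. Consequently, strong stationarity is necessary for local optimality without a constraint qualification, and the adjoint system is uniquely solvable. For Tikhonov-regularized objectives, a projected gradient method produces strongly stationary points. We prove this in three situations:

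- The material is homogeneous with any semialgebraic yield criterion, the number of time steps is arbitrary, and the body forces lie in an open and dense subset of $C^\infty$ (Theorem 3.2).
- The model is the static von Mises model, the smooth body force is arbitrary, and the yield stress is perturbed by almost any polynomial of degree at most 17 (Theorem 3.4).
- The model is the static, homogeneous, isotropic von Mises model in the plane, and the body force is a polynomial whose divergence or curl does not vanish identically (Theorem 3.5). This includes rotating bodies.

The proof rests on a regularity theorem for nonsmooth elliptic systems. At almost every point where the strain lies on a kink of the material law, the solution has Taylor expansions of all orders (Theorem 2.5). These expansions formally satisfy both the equilibrium equation and the equation of the kink, which is one equation too many. A dimension count then forces the data to satisfy an algebraic differential equation on the biactive set, regardless of the boundary conditions.

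For scalar equations, conclusions of this type classically follow from the vanishing of weak derivatives on level sets; see [15] for the $p$-Laplacian. The link between null level sets and Gâteaux differentiability is made in [4]. In elastoplasticity this argument is not available, because the obstruction involves more derivatives than the solution is known to possess. The idea that vanishing on a set of positive measure forces vanishing to infinite order appears in [9]. Our proof uses polynomial approximation as in [3] and the blow-up technique of partial regularity theory [7]. The planar result adapts Balk's description of polyanalytic functions of constant modulus [1].

Some condition on the data cannot be avoided. In Section 3.4, strong stationarity fails for a homogeneous body without body force. We do not treat time-continuous models or general distributed controls.

**Notation**

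We write $\mathbb S$ for the symmetric $d\times d$ matrices, $a:b$ and $|a|$ for the Frobenius product and norm, $\operatorname{dev}$ for the trace-free part, and $\varepsilon(v)$ for the symmetric gradient. The ball of radius $r$ around $0\in\mathbb R^d$ is $B_r$, and
$$\|\varphi\|_r:=\Big(|B_r|^{-1}\int_{B_r}|\varphi|^2\,dx\Big)^{1/2}.$$
The space of $\mathbb R^m$-valued polynomials on $\mathbb R^d$ of degree at most $k$ is $\mathcal P_k$. By $j^k\varphi(x)$ we denote the Taylor polynomial of degree $k$ of $\varphi(x+\cdot)$ at $0$. Elements of $C^\infty(\overline\Omega)$ are restrictions of smooth functions on $\mathbb R^d$. A set is *semialgebraic* if it is a finite union of sets defined by finitely many polynomial equations and inequalities. A map is semialgebraic if its graph is.

## 2. Generic Differentiability in an Abstract Framework

In this section, we study the problem
$$
\left.\begin{aligned}
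\min\ & J(y,g)\\
\text{s.t. }& y=(u,\sigma)\in Y,\quad g\in U_{\rm ad},\quad \sigma=F(\cdot,\mathcal Eu),\\
&\int_\Omega\sigma:\mathcal Ev\,dx=\int_\Omega f\cdot v\,dx+\int_{\Gamma_N}g\cdot v\,ds\quad\forall v\in V.
\end{aligned}\right\}\tag{P}
$$

**Assumption 2.1 (Standing Assumptions).**

- *$\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded Lipschitz domain. Its boundary is the disjoint union of measurable sets $\Gamma_D$ and $\Gamma_N$, where $\Gamma_D$ has positive surface measure.*
- *Either $\mathbb E=\mathbb R^{m\times d}$ and $\mathcal Ev=\nabla v$, or $m=Nd$, $\mathbb E=\mathbb S^N$ and $\mathcal Ev=(\varepsilon(v_1),\dots,\varepsilon(v_N))$. In both cases, $\mathcal Ev$ is the orthogonal projection of $\nabla v$ onto $\mathbb E$.*
- *$V=\{v\in H^1(\Omega;\mathbb R^m):v=0\text{ on }\Gamma_D\}$, $Y=V\times L^2(\Omega;\mathbb E)$, and $U=L^2(\Gamma_N;\mathbb R^m)$.*
- *$F:\overline\Omega\times\mathbb E\to\mathbb E$ is continuous, and there are $L,\alpha>0$ such that, for all $x,\xi,\eta$,*
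$$|F(x,\xi)-F(x,\eta)|\le L|\xi-\eta|,\qquad (F(x,\xi)-F(x,\eta)):(\xi-\eta)\ge\alpha|\xi-\eta|^2.$$
- *$f\in C^\infty(\overline\Omega;\mathbb R^m)$, $J:Y\times U\to\mathbb R$ is Fréchet differentiable, and $U_{\rm ad}\subset U$ is nonempty, closed and convex.*

By Korn's inequality and strong monotonicity, the state equation has a unique solution for every load in $V^*$, and this solution depends Lipschitz continuously on the load. Let $S:U\to Y$ be the control-to-state map. The natural map $U\to V^*$ is compact, because the trace operator is.

A *local solution* is any $u\in H^1(\Omega;\mathbb R^m)$ with $-\operatorname{div}F(\cdot,\mathcal Eu)=f$ in the sense of distributions. No boundary condition is imposed. Its *kink set* is
$$\mathcal B(u):=\{x\in\Omega: F(x,\cdot)\text{ is not }C^1\text{ on any neighborhood of }\mathcal Eu(x)\}.$$
We call the data $(F,f)$ *nondegenerate* if $\mathcal B(u)$ is a null set for every local solution $u$. We first record what this property implies.

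**Proposition 2.2 (Differentiability).** *Let the data be nondegenerate. Then $S$ is continuously Fréchet differentiable. With $(u,\sigma)=S(g)$ and $A_g:=\partial_\xi F(\cdot,\mathcal Eu)$, one has $S'(g)h=(v,A_g\mathcal Ev)$, where $v\in V$ solves*
$$\int_\Omega A_g\mathcal Ev:\mathcal E\varphi\,dx=(h,\varphi)_U\qquad\forall\varphi\in V.\tag{2.1}$$
*Moreover,*
$$g_n\rightharpoonup g\text{ in }U\quad\Longrightarrow\quad S(g_n)\to S(g)\text{ in }Y,\quad S'(g_n)\to S'(g)\text{ in }\mathcal L(U,Y).\tag{2.2}$$

*Proof.* The field $A_g$ is defined almost everywhere, bounded by $L$ and coercive with constant $\alpha$. Hence (2.1) is uniquely solvable. By dominated convergence,
$$F(\cdot,\mathcal Eu+t\mathcal Ev)=\sigma+tA_g\mathcal Ev+o(t)\quad\text{in }L^2.$$
Thus $u+tv$ solves the state equation for $g+th$ up to an error $o(t)$ in $V^*$. Lipschitz stability shows that $S$ is Gâteaux differentiable with the stated derivative.

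Let $g_n\rightharpoonup g$ and $h_n\rightharpoonup h$ in $U$. Both sequences converge strongly in $V^*$, so $S(g_n)\to S(g)$. Since $\mathcal B(u)$ is null, $A_{g_n}\to A_g$ in measure. The corresponding solutions of (2.1) therefore satisfy
$$\|v_n-v\|_V\le C\big(\|(A_{g_n}-A_g)\mathcal Ev\|_{L^2}+\|h_n-h\|_{V^*}\big)\to0.$$
Hence $S'(g_n)h_n\to S'(g)h$, and likewise $S'(g)h_n\to S'(g)h$. The unit ball of $U$ is weakly sequentially compact, so (2.2) follows. A norm continuous Gâteaux derivative is a Fréchet derivative. $\square$

The main task is to prove nondegeneracy. We begin with a single kink and a fixed local solution $u$.

**Assumption 2.3 (Smoothness along a Kink).** *There are an open set $O\subset\Omega\times\mathbb E$ and maps $G\in C^\infty(O;\mathbb E)$ and $\Phi\in C^\infty(O;\mathbb R^l)$ such that*
$$|F-G|\le C|\Phi|\quad\text{in }O.\tag{2.3}$$

Set
$$Z:=\{x\in\Omega:(x,\mathcal Eu(x))\in O,\ \Phi(x,\mathcal Eu(x))=0\}.$$
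We call $x_0\in Z$ *regular* if $Z$ has density one at $x_0$ and $\|\mathcal Eu(x_0+\cdot)-\mathcal Eu(x_0)\|_r\to0$ as $r\to0$. Almost every point of $Z$ is regular. Fix such a point, translate it to the origin, and put
$$\xi_0:=\mathcal Eu(0),\qquad A:=\partial_\xi G(0,\xi_0),\qquad D:=\partial_\xi\Phi(0,\xi_0).$$

For $\eta\in\ker D$, inequality (2.3) gives $F(0,\xi_0+t\eta)-F(0,\xi_0)=tA\eta+O(t^2)$. Hence $A\eta:\eta\ge\alpha|\eta|^2$ on $\ker D$, and $A+\beta D^\top D$ is positive definite for large $\beta$. Replacing $G$ by $G+\beta D^\top\Phi$ preserves (2.3). We may therefore assume that $A$ is positive definite on $\mathbb E$.

**Lemma 2.4.** *For every $k\ge1$, there are $\theta,\delta\in(0,\frac12]$ with the following property. Suppose that $0<\rho\le\delta$, $0<r\le\delta\rho$, and that $Q\in\mathcal P_{k+1}$ satisfies*
$$\sup_{B_\rho}|\mathcal EQ-\xi_0|\le\delta,\qquad\|\mathcal E(u-Q)\|_r\le(r/\rho)^{k+1/2}.\tag{2.4}$$
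*Then there is $Q'\in\mathcal P_{k+1}$ with $\|\mathcal E(u-Q')\|_{\theta r}\le(\theta r/\rho)^{k+1/2}$.*

*Proof.* The number $\theta$ is specified in Step 3 and depends only on $A$, $k$ and $\mathcal E$. Suppose that no $\delta$ works for it. Then there are $\delta_n\to0$ and $\rho_n,r_n,Q_n$ which satisfy the hypotheses but not the conclusion.

*Step 1: Rescaling.* Put $\lambda_n=(r_n/\rho_n)^{k+1/2}$, so that $\lambda_n\to0$. For $z\in B_1$ and $\eta\in\mathbb E$, define
$$
\begin{aligned}
\xi_n(z)&=(\mathcal EQ_n)(r_nz),\\
v_n(z)&=(r_n\lambda_n)^{-1}(u-Q_n)(r_nz),\\
F_n(z,\eta)&=\lambda_n^{-1}\big[F(r_nz,\xi_n(z)+\lambda_n\eta)-G(r_nz,\xi_n(z))\big],\\
\phi_n(z)&=\lambda_n^{-1}\Phi(r_nz,\xi_n(z)),\\
\psi_n(z)&=\lambda_n^{-1}\big[\operatorname{div}_z\big(G(r_nz,\xi_n(z))\big)+r_nf(r_nz)\big].
\end{aligned}
$$
The maps $F_n(z,\cdot)$ have the same constants $L$ and $\alpha$ as $F$, and
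$$-\operatorname{div}F_n(\cdot,\mathcal Ev_n)=\psi_n\quad\text{in }B_1,\qquad\|\mathcal Ev_n\|_1\le1.\tag{2.5}$$
By Korn's inequality, we may add to $Q_n$ an affine map in the kernel of $\mathcal E$ so that $\|v_n\|_{H^1(B_1)}\le C_K$, where $C_K$ depends only on $\mathcal E$. Along a subsequence, $v_n\rightharpoonup v$ in $H^1(B_1)$ and $v_n\to v$ in $L^2(B_1)$.

The first bound in (2.4) gives $|\nabla^i\mathcal EQ_n|\le C\rho_n^{-i}$ on $B_{\rho_n}$ for $i\ge1$. By the chain rule,
$$\sup_{B_1}\big(|\nabla^{k+1}\phi_n|+|\nabla^k\psi_n|\big)\le C\lambda_n^{-1}(r_n/\rho_n)^{k+1}\to0.\tag{2.6}$$

*Step 2: The limit system.* Uniformly for $z\in B_1$ and $\eta$ in bounded sets, we have
$$\lambda_n^{-1}\Phi(r_nz,\xi_n+\lambda_n\eta)=\phi_n+D\eta+o(1),\tag{2.7}$$
and, by (2.3),
$$|F_n(z,\eta)-A\eta|\le C\lambda_n^{-1}|\Phi(r_nz,\xi_n+\lambda_n\eta)|+o(1).\tag{2.8}$$
For $\eta=\mathcal Ev_n(z)$, the left-hand side of (2.7) vanishes whenever $r_nz\in Z$. The measure of the remaining points $z\in B_1$ tends to zero, since $Z$ has density one at the origin. With Chebyshev's inequality for $\mathcal Ev_n$, we obtain
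$$\phi_n+D\mathcal Ev_n\to0,\qquad F_n(\cdot,\mathcal Ev_n)-A\mathcal Ev_n\to0\qquad\text{in measure}.\tag{2.9}$$

In particular, $(\phi_n)$ is bounded in measure. By (2.6) and Lemma A.1(ii), a subsequence converges uniformly to some $\phi$. Since $|F_n(\cdot,0)|\le C|\phi_n|$, both sequences in (2.9) are bounded in $L^2(B_1)$. They therefore converge weakly to zero, which gives
$$\phi+D\mathcal Ev=0,\qquad F_n(\cdot,\mathcal Ev_n)\rightharpoonup A\mathcal Ev\quad\text{in }L^2(B_1).\tag{2.10}$$
By (2.5), $\psi_n$ converges to $\psi:=-\operatorname{div}A\mathcal Ev$ in distributions. By (2.6) and Lemma A.1(ii), the convergence is uniform and $\psi\in\mathcal P_{k-1}$.

*Step 3: Regularity of the limit.* The constant coefficient operator $-\operatorname{div}A\mathcal E$ satisfies the Legendre–Hadamard condition. The $H^{-1}(B_1)$-norm of $\psi$ is at most $|A|C_K$, and all norms on $\mathcal P_{k-1}$ are equivalent. The interior estimates for such systems [8, Chapter III] show that $v\in C^\infty(B_1)$ and bound its derivatives on $B_{1/2}$. Thus $T:=j^{k+1}v(0)$ satisfies
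$$\|\mathcal E(v-T)\|_t\le C_0t^{k+1}\qquad\text{for }0<t\le\tfrac12,$$
where $C_0$ depends only on $A$, $k$ and $\mathcal E$. We take $\theta\le\frac12$ with $C_0\theta^{1/2}<1$.

*Step 4: Strong convergence.* Insert $\eta=\mathcal Ev(z)$ in (2.7) and (2.8), and use the first identity in (2.10). This shows that $F_n(\cdot,\mathcal Ev)\to A\mathcal Ev$ locally uniformly in $B_1$. Let $0\le\zeta\in C_c^\infty(B_1)$ be equal to one on $B_{1/2}$. Strong monotonicity and (2.5), tested with $\zeta(v_n-v)$, give
$$
\begin{aligned}
\alpha\int\zeta|\mathcal E(v_n-v)|^2\le{}&\int\zeta\,\psi_n\cdot(v_n-v)-\int F_n(\cdot,\mathcal Ev_n):\big((v_n-v)\otimes\nabla\zeta\big)\\
&-\int\zeta\,F_n(\cdot,\mathcal Ev):\mathcal E(v_n-v).
\end{aligned}
$$
All three terms tend to zero. Consequently, $\|\mathcal E(v_n-T)\|_\theta<\theta^{k+1/2}$ for large $n$. Then $Q'=Q_n+r_n\lambda_nT(\cdot/r_n)$ satisfies the conclusion of the lemma, a contradiction. $\square$

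Iterating the lemma gives the announced regularity result.

**Theorem 2.5 (Taylor Expansions on a Kink).** *Let $u$ be a local solution, let Assumption 2.3 hold, and let $x_0\in Z$ be regular. For every $k\ge1$, there is $Q\in\mathcal P_{k+1}$ with $\mathcal EQ(0)=\mathcal Eu(x_0)$ and*
$$\|\mathcal Eu(x_0+\cdot)-\mathcal EQ\|_r=O(r^{k+1/2}),\tag{2.11a}$$
$$\Phi(x_0+x,\mathcal EQ(x))=O(|x|^{k+1}),\tag{2.11b}$$
$$\operatorname{div}\big(G(x_0+x,\mathcal EQ(x))\big)+f(x_0+x)=O(|x|^k).\tag{2.11c}$$

*Proof.* Let $x_0=0$. In view of (2.11b), the modification of $G$ made before Lemma 2.4 does not affect (2.11c).

Let $t\in(0,\delta]$ be a number to be fixed below. Since the origin is regular, there is $\rho\le\delta$ with $\|\mathcal Eu-\xi_0\|_{t\rho}\le t^{k+1/2}$. Put $r_i=\theta^it\rho$ and $Q_0(x)=\xi_0x$. Then $(Q_0,r_0)$ satisfies (2.4).

Whenever $(Q_i,r_i)$ satisfies (2.4), let $Q_{i+1}$ be the polynomial provided by Lemma 2.4. The triangle inequality gives $\|\mathcal E(Q_{i+1}-Q_i)\|_{r_{i+1}}\le C(r_i/\rho)^{k+1/2}$. By Lemma A.1(i),
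$$\sup_{B_s}|\mathcal E(Q_{i+1}-Q_i)|\le C_1(s/\rho)^k(r_i/\rho)^{1/2}\qquad\text{for }s\ge r_i,\tag{2.12}$$
where $C_1$ is independent of $t$, $\rho$ and $i$. We fix $t$ so small that $C_1t^{1/2}/(1-\theta^{1/2})\le\delta$. Summing (2.12) with $s=\rho$ shows that $(Q_{i+1},r_{i+1})$ again satisfies (2.4). The construction therefore continues indefinitely, and $\mathcal EQ_i\to\mathcal EQ$ for some $Q\in\mathcal P_{k+1}$.

Summing (2.12) over $i\ge n$ with $s=r_n$ gives
$$\sup_{B_{r_n}}|\mathcal E(Q-Q_n)|\le C(r_n/\rho)^{k+1/2}.$$
This proves (2.11a), and in particular $\mathcal EQ(0)=\xi_0$.

The function $\phi(x):=\Phi(x,\mathcal EQ(x))$ is smooth near the origin. It is bounded by $Cr^{k+1/4}$ on the set
$$\{x\in Z\cap B_r:|\mathcal E(u-Q)(x)|\le r^{k+1/4}\},$$
whose relative measure in $B_r$ tends to one. Thus $r^{-k}\phi(r\,\cdot)\to0$ in measure, and Lemma A.1(iii) gives (2.11b).

Finally, let $\psi$ be the left-hand side of (2.11c). Then $\psi=\operatorname{div}H$ with $H=G(\cdot,\mathcal EQ)-F(\cdot,\mathcal Eu)$, and
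$$|H|\le C|\phi|+L|\mathcal E(u-Q)|.$$
Hence $\|H\|_r=O(r^{k+1/2})$, so $r^{1-k}\psi(r\,\cdot)\to0$ in distributions. Lemma A.1(iii) gives (2.11c). $\square$

Conditions (2.11b) and (2.11c) form an overdetermined system for $Q$. To eliminate $Q$ from it, we use the following structure.

**Assumption 2.6 (Semialgebraic Material Law).** *The map $F$ does not depend on $x$ and is semialgebraic.*

For $\kappa\in\mathbb N$, define
$$c(\kappa):=m\binom{\kappa+d}{d}-(m-1)\binom{\kappa+2+d}{d}-\binom{\kappa+1+d}{d-1}.$$
Since $c(\kappa)=\kappa^d/d!+O(\kappa^{d-1})$, this number tends to infinity with $\kappa$.

**Lemma 2.7.** *Under Assumption 2.6, there is for each $\kappa$ a real algebraic set $\mathcal Z_\kappa\subset\mathcal P_\kappa$ of codimension at least $c(\kappa)$, independent of $\Omega$ and $f$, such that every local solution $u$ satisfies*
$$j^\kappa f(x)\in\mathcal Z_\kappa\qquad\text{for a.e. }x\in\mathcal B(u).$$

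*Proof.* Partition $\mathbb E$ as in Lemma A.2(i). Pieces of full dimension are open, and $F$ is smooth on them. It thus suffices to treat the set $\{\mathcal Eu\in\Sigma\}$ for one piece $\Sigma$ of lower dimension and to take a finite union afterwards.

Let $R:W\to\Sigma$ be a retraction as in Lemma A.2(ii). Then Assumption 2.3 holds with
$$O=\Omega\times W,\qquad G=F\circ R,\qquad\Phi=\operatorname{id}-R,$$
and $Z=\{\mathcal Eu\in\Sigma\}$. Consider the semialgebraic set
$$X:=\{Q\in\mathcal P_{\kappa+2}:\mathcal EQ(0)\in\Sigma,\ j^{\kappa+1}[\Phi(\mathcal EQ)](0)=0\}.$$
By Theorem 2.5 with $k=\kappa+1$, for almost every $x\in Z$ the polynomial $j^\kappa f(x)$ lies in the image of $X$ under the semialgebraic map
$$Q\mapsto-j^\kappa[\operatorname{div}G(\mathcal EQ)](0).$$
We take the Zariski closure of this image. By Lemma A.2(iii), it remains to prove that
$$\dim X\le(m-1)\binom{\kappa+2+d}{d}+\binom{\kappa+1+d}{d-1}.\tag{2.13}$$

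Fix $Q^0\in X$, and regard $\Phi(\mathcal EQ)$ as a function of the matrix $M=\nabla Q$. Its derivative at $\nabla Q^0(0)$ is nonzero, since the derivative of $R$ has rank at most $\dim\Sigma<\dim\mathbb E$. Hence some component has a nonzero partial derivative with respect to some entry $M_{ab}$. By the implicit function theorem, all $Q\in X$ near $Q^0$ satisfy
$$\partial_bQ_a=\gamma\big((\partial_jQ_i)_{(i,j)\ne(a,b)}\big)+O(|x|^{\kappa+2})$$
with a fixed smooth function $\gamma$.

Apply $\partial^\beta$ with $|\beta|\le\kappa+1$ at the origin. This expresses $\partial^\beta\partial_bQ_a(0)$ through derivatives of the other components and through derivatives of $Q_a$ of order at most $\beta_b$ in $x_b$. By induction on $\beta_b$, the polynomial $Q$ is determined by $(Q_i)_{i\ne a}$ and $Q_a|_{\{x_b=0\}}$. A neighborhood of $Q^0$ in $X$ is thus mapped injectively, by a linear map, into a space whose dimension is the right-hand side of (2.13). Lemma A.2(iii) yields (2.13). $\square$

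We can now prove the main result.

**Theorem 2.8 (Generic Nondegeneracy).** *Let Assumption 2.6 hold, and let $\kappa$ satisfy $c(\kappa)>d$. There is a set $\mathcal F\subset C^\infty(\overline\Omega;\mathbb R^m)$, independent of $\Gamma_D$, $J$ and $U_{\rm ad}$, with the following properties.*

1. *$\mathcal F$ is open with respect to the $C^\kappa$-norm. For every $f\in C^\infty(\overline\Omega;\mathbb R^m)$, one has $f+q\in\mathcal F$ for Lebesgue almost every $q\in\mathcal P_\kappa$. In particular, $\mathcal F$ is dense in $C^\infty$.*
2. *For every $f\in\mathcal F$, the data are nondegenerate. Hence $S$ is continuously Fréchet differentiable on all of $U$.*

*Proof.* Set
$$\mathcal F:=\{f:j^\kappa f(x)\notin\mathcal Z_\kappa\ \text{ for all }x\in\overline\Omega\}.$$
The second assertion follows from Lemma 2.7 and Proposition 2.2. The set $\mathcal F$ is open because $\mathcal Z_\kappa$ is closed and $\overline\Omega$ is compact.

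If $q\in\mathcal P_\kappa$ and $f+q\notin\mathcal F$, then $q=(T-j^\kappa f(x))(\cdot-x)$ for some $(x,T)\in\mathbb R^d\times\mathcal Z_\kappa$. This expression is smooth in $(x,T)$. The set $\mathbb R^d\times\mathcal Z_\kappa$ is a finite union of manifolds of dimension less than $\dim\mathcal P_\kappa$, so its image is a null set. $\square$

*Remark 2.9.* For $m=d=2$, one has $c(7)=7$, and for $m=d=3$, one has $c(16)=57$. In these cases, perturbations of degree 7 and 16 suffice for every semialgebraic material law.

For nondegenerate data, the reduced objective $\mathcal J(g):=J(S(g),g)$ is differentiable. Every local minimizer $\bar g$ therefore satisfies the *B-stationarity* condition
$$\mathcal J'(\bar g)(g-\bar g)\ge0\qquad\forall g\in U_{\rm ad}.\tag{2.14}$$
Such points can be computed by a standard method. Suppose that
$$J(y,g)=J_1(y)+\tfrac\nu2\|g\|_U^2,\qquad\nu>0,\qquad J_1\in C^1(Y)\text{ bounded below}.$$
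Let $\mathcal T(g)$ be the projection of $-\nu^{-1}S'(g)^*J_1'(S(g))$ onto $U_{\rm ad}$. Starting from $g_0\in U_{\rm ad}$, put $h_n=\mathcal T(g_n)-g_n$ and $g_{n+1}=g_n+t_nh_n$. Here $t_n$ is the largest number in $\{1,\frac12,\frac14,\dots\}$ with
$$\mathcal J(g_n+t_nh_n)\le\mathcal J(g_n)-\tfrac\nu2t_n\|h_n\|_U^2.$$

**Proposition 2.10.** *If $S$ is of class $C^1$ and satisfies (2.2), then $(g_n)$ is well defined and relatively compact in $U$. All its accumulation points satisfy (2.14).*

*Proof.* The projection inequality gives $\mathcal J'(g_n)h_n\le-\nu\|h_n\|_U^2$, so $t_n$ exists. The iterates are bounded because $\mathcal J$ is coercive. By (2.2), the map $g\mapsto S'(g)^*J_1'(S(g))$ takes weakly convergent sequences to strongly convergent ones. Hence $(h_n)$ is bounded, and $\mathcal J'$ is uniformly continuous on bounded sets.

If $\|h_n\|_U$ were bounded away from zero along a subsequence, uniform continuity would give the same for $t_n$. This is impossible, since $\mathcal J$ is bounded below. Thus $h_n\to0$. If now $g_{n_i}\rightharpoonup\bar g$, then $g_{n_i}=\mathcal T(g_{n_i})-h_{n_i}\to\mathcal T(\bar g)$ strongly. So $\bar g=\mathcal T(\bar g)$, which is (2.14). $\square$

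## 3. Application to Concrete Models

### 3.1. Static and Time-Discrete Elastoplasticity

Let $d\in\{2,3\}$ and $\mathcal V=\{v\in H^1(\Omega;\mathbb R^d):v=0\text{ on }\Gamma_D\}$. The elasticity tensor $\mathbb C$ and the hardening tensor $\mathbb H$ are constant, symmetric and positive definite on $\mathbb S$. The elastic domain is $K(x)=\sigma_0(x)K_0$, where $K_0\subset\mathbb S$ is closed and convex, $0\in K_0$, and the yield stress $\sigma_0\in C^\infty(\overline\Omega)$ is positive on $\overline\Omega$. We write $\mathcal N_K$ for the normal cone map of $K$.

With $p_0=0$, the model with $N$ time steps [12] reads, for $j=1,\dots,N$,
$$
\left.\begin{aligned}
&\sigma_j=\mathbb C(\varepsilon(u_j)-p_j),\qquad\chi_j=\sigma_j-\mathbb Hp_j\in K,\qquad p_j-p_{j-1}\in\mathcal N_K(\chi_j),\\
&\int_\Omega\sigma_j:\varepsilon(v)\,dx=\int_\Omega f_j\cdot v\,dx+\int_{\Gamma_N}g_j\cdot v\,ds\qquad\forall v\in\mathcal V.
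\end{aligned}\right\}\tag{3.1}
$$
For $N=1$ and $K_0=\{|\operatorname{dev}\chi|\le1\}$, this is the static von Mises model of [5, Section 3.2], without the artificial control used there. The body forces $f_j$ are smooth and fixed. We consider
$$\min J(u,p,g)\quad\text{s.t. (3.1) and }g\in U_{\rm ad}\subset U=L^2(\Gamma_N;\mathbb R^d)^N,\tag{P$_{\rm plast}$}$$
where $J$ is Fréchet differentiable on $\mathcal V^N\times L^2(\Omega;\mathbb S)^N\times U$, and $U_{\rm ad}$ is nonempty, closed and convex.

To bring (3.1) into the form of Section 2, put $\mathbb G=\mathbb C+\mathbb H$. Let $\Pi$ be the projection onto $K(x)$ in the scalar product induced by $\mathbb G^{-1}$. With $\xi_j=\varepsilon(u_j)$, the pointwise relations are equivalent to
$$(\chi_j,p_j-p_{j-1})=\Psi(\zeta_j),\qquad\zeta_j:=\mathbb C\xi_j-\mathbb Gp_{j-1},\qquad\Psi(\zeta):=\big(\Pi\zeta,\mathbb G^{-1}(\zeta-\Pi\zeta)\big).\tag{3.2}$$
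Thus $p=P(x,\xi)$ and $\sigma$ are uniformly Lipschitz functions of $\xi\in\mathbb S^N$, and step $j$ involves only $\xi_1,\dots,\xi_j$.

If only $\xi_j$ is changed, the resulting differences satisfy $\Delta\chi_j:\Delta p_j\ge0$. Therefore
$$\Delta\sigma_j:\Delta\xi_j\ge\Delta\sigma_j:\mathbb C^{-1}\Delta\sigma_j+\Delta p_j:\mathbb H\Delta p_j\ge a|\Delta\xi_j|^2$$
with some $a>0$. For arbitrary changes, Young's inequality then gives
$$\Delta\sigma_j:\Delta\xi_j\ge\tfrac a2|\Delta\xi_j|^2-C\sum_{i<j}|\Delta\xi_i|^2.$$
Hence $F:=(\omega^{j-1}\sigma_j)_{j=1}^N$ is strongly monotone for small $\omega>0$. After multiplying the loads by the same weights, Assumption 2.1 holds, and the plastic strain is a linear function of the abstract state. We call the data of (3.1) nondegenerate if the resulting abstract data are.

Let $\bar g\in U_{\rm ad}$ have the state $(\bar u,\bar p)$. Denote by $T_j(x)$ the Bouligand tangent cone to the graph of $\mathcal N_{K(x)}$ at $(\bar\chi_j,\bar p_j-\bar p_{j-1})(x)$. The control $\bar g$ is *strongly stationary* if there are $w\in\mathcal V^N$ and $r,\mu\in L^2(\Omega;\mathbb S)^N$ such that, with $\mu_{N+1}=0$ and for all $j$,
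$$(w+\partial_gJ,g-\bar g)_U\ge0\qquad\forall g\in U_{\rm ad},\tag{3.3a}$$
$$\int_\Omega\mathbb C(\varepsilon(w_j)-r_j):\varepsilon(v)\,dx=\langle\partial_{u_j}J,v\rangle\qquad\forall v\in\mathcal V,\tag{3.3b}$$
$$\mu_j-\mu_{j+1}=\partial_{p_j}J+\mathbb C(\varepsilon(w_j)-r_j)-\mathbb Hr_j,\tag{3.3c}$$
$$\mu_j:\pi-r_j:\chi\ge0\qquad\forall(\chi,\pi)\in T_j(x),\ \text{a.e. in }\Omega.\tag{3.3d}$$
All derivatives of $J$ are taken at $(\bar u,\bar p,\bar g)$. On the biactive set of the static von Mises model, (3.3d) says that $r$ is a nonnegative multiple of $\operatorname{dev}\bar\chi$ and that $\mu:\operatorname{dev}\bar\chi\ge0$. These are the sign conditions of [5, Theorem 3.5].

**Proposition 3.1 (Strong Stationarity).** *Let the data of (3.1) be nondegenerate.*

1. *The map $g\mapsto(u,p)$ is continuously Fréchet differentiable from $U$ to $\mathcal V^N\times L^2(\Omega;\mathbb S)^N$ and satisfies (2.2).*
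2. *For every $\bar g\in U_{\rm ad}$, conditions (3.3b)–(3.3d) form a linear system with exactly one solution $(w,r,\mu)$.*
3. *A control is B-stationary if and only if it is strongly stationary. In particular, all local minimizers and all accumulation points in Proposition 2.10 are strongly stationary.*

*Proof.* The first assertion is Proposition 2.2.

Fix $x$ outside the kink set. Varying only $\xi_j$ in (3.2) shows that $\Psi$ is $C^1$ near $\bar\zeta_j$. The map $\Psi$ parametrizes the graph of $\mathcal N_K$ and has the linear left inverse $(\chi,\pi)\mapsto\chi+\mathbb G\pi$. Hence $T_j$ is the range of $\Psi'(\bar\zeta_j)$. It is a subspace, so (3.3d) is an equation.

Write $P'=\partial_\xi P(x,\mathcal E\bar u(x))$, and let $\mathbb C$ and $\mathbb G$ act componentwise on $\mathbb S^N$. For $\xi\in\mathbb S^N$, put $\pi=P'\xi$, $\pi_0=0$ and $\chi=\mathbb C\xi-\mathbb G\pi$. By (3.2), the tuple $(\chi_j,\pi_j-\pi_{j-1})_j$ runs through $T_1\times\dots\times T_N$ as $\xi$ varies. If (3.3c) holds, summation by parts gives
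$$\sum_j\big[\mu_j:(\pi_j-\pi_{j-1})-r_j:\chi_j\big]=(\partial_pJ+\mathbb C\mathcal Ew):P'\xi-\mathbb Cr:\xi.$$
Given (3.3c), condition (3.3d) is therefore equivalent to
$$\mathbb Cr=P'^\top(\partial_pJ+\mathbb C\mathcal Ew).\tag{3.4}$$
With this $r$, equation (3.3b) becomes
$$\int_\Omega\mathbb C(\mathcal Ev-P'\mathcal Ev):\mathcal Ew\,dx=\langle\partial_uJ,v\rangle+\int_\Omega\partial_pJ:P'\mathcal Ev\,dx\qquad\forall v\in\mathcal V^N.\tag{3.5}$$
After the substitution $w_j=\omega^{j-1}\tilde w_j$, the left-hand side is the coercive form in (2.1). So (3.5) determines $w$ uniquely, and (3.4) and (3.3c) then determine $r$ and $\mu$.

Finally, insert in (3.5) the derivative $v$ of the displacement in a direction $h\in U$. This gives $\mathcal J'(\bar g)h=(w+\partial_gJ,h)_U$. Hence (3.3a) is equivalent to (2.14). $\square$

**Theorem 3.2.** *Let $\sigma_0$ be constant, let $K_0$ be semialgebraic, and let $N\ge1$. There is an open and dense set of body forces $(f_1,\dots,f_N)\in C^\infty(\overline\Omega;\mathbb R^d)^N$ for which all conclusions of Proposition 3.1 hold, for every choice of $\Gamma_D$, $J$ and $U_{\rm ad}$. Any given smooth force is moved into this set by almost every polynomial of degree at most $\kappa$, where $\kappa$ depends only on $d$ and $N$.*

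*Proof.* By the Tarski–Seidenberg theorem, $\Pi$ is semialgebraic. By (3.2), so is $F$. Apply Theorem 2.8 with $m=Nd$, and then Proposition 3.1. $\square$

*Remark 3.3.* The theorem covers the criteria of von Mises, Hill, Tresca, Drucker–Prager and Mohr–Coulomb with associated flow rule, as well as crystals with finitely many slip systems. For $N\ge2$, it matters that the forces are perturbed independently in each step. In the von Mises model, repeating all loads of a step makes its plastic zone biactive in the next one.

### 3.2. Von Mises Materials with Variable Yield Stress

Often the body force is prescribed, for instance as zero or as gravity. A small inhomogeneity of the material then has the same effect.

**Theorem 3.4.** *Let $N=1$ and $K_0=\{|\operatorname{dev}\chi|\le1\}$. Let $f\in C^\infty(\overline\Omega;\mathbb R^d)$ and $\hat\sigma_0\in C^\infty(\overline\Omega)$ be arbitrary. For almost every real polynomial $q$ of degree at most 17 such that $\sigma_0:=\hat\sigma_0+q$ is positive on $\overline\Omega$, the data are nondegenerate. Hence all conclusions of Proposition 3.1 hold.*

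*Proof.* The set $K(x)$ has a smooth boundary, so $\Pi$ is smooth away from $\partial K(x)$. The kink set of a local solution is thus contained in the biactive set
$$Z=\{|\operatorname{dev}\mathbb C\varepsilon(u)|=\sigma_0\}.$$
By (3.2), $|F(x,\xi)-\mathbb C\xi|\le C\operatorname{dist}(\mathbb C\xi,K(x))$. Therefore Assumption 2.3 holds with
$$O=\Omega\times\{\operatorname{dev}\mathbb C\xi\ne0\},\qquad G=\mathbb C\xi,\qquad\Phi=|\operatorname{dev}\mathbb C\xi|-\sigma_0(x).\tag{3.6}$$

Put $k=17$, and suppose that $|Z|>0$ for some local solution. Theorem 2.5 provides $x\in\Omega$ and $Q\in\mathcal P_{k+1}$ with $\operatorname{dev}\mathbb C\varepsilon(Q)(0)\ne0$ and
$$-\operatorname{div}\mathbb C\varepsilon(Q)=j^{k-1}f(x),\qquad q(x+\cdot)=j^k|\operatorname{dev}\mathbb C\varepsilon(Q)|(0)-j^k\hat\sigma_0(x).$$
The coefficient matrix of $\partial_d^2Q$ in the first equation is definite. Hence $Q$ is a linear function of $j^{k-1}f(x)$ and of the restrictions of $Q$ and $\partial_dQ$ to the hyperplane where the last variable vanishes. By the second equation, $q$ lies in the image of a fixed smooth map of
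$$d+d\binom{k+d}{d-1}+d\binom{k+d-1}{d-1}$$
real variables. This number is 76 for $d=2$ and 1086 for $d=3$. The space of all $q$ has dimension 171 and 1140, respectively. The image is therefore a null set. $\square$

### 3.3. Plane Bodies under Polynomial Forces

In the plane, the degenerate polynomial forces can be identified exactly.

**Theorem 3.5.** *Let $d=2$, $N=1$ and $K_0=\{|\operatorname{dev}\chi|\le1\}$. Let $\sigma_0$ be constant, and let $\mathbb C\xi=c_1\operatorname{dev}\xi+c_2(\operatorname{tr}\xi)I$ with $c_1,c_2>0$. For a polynomial body force $f$, the data are nondegenerate if and only if $\operatorname{div}f$ and $\operatorname{curl}f$ do not both vanish identically. In that case, all conclusions of Proposition 3.1 hold.*

*Proof.* Identify $\mathbb R^2$ with the complex field $\mathbf C$, and let $\partial,\bar\partial$ be the Wirtinger derivatives. For a displacement $v$ with elastic stress $\sigma=\mathbb C\varepsilon(v)$, put
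$$s:=\tfrac12(\sigma_{11}-\sigma_{22})+i\sigma_{12}=c_1\bar\partial v,\qquad t:=\tfrac12\operatorname{tr}\sigma=2c_2\operatorname{Re}\partial v.$$
Then $|\operatorname{dev}\sigma|^2=2s\bar s$, and the equilibrium equation reads $2\bar\partial t+2\partial s=-f$. Apply $\partial$ to this equation and use $\partial\bar\partial t=(2c_2/c_1)\operatorname{Re}\partial^2s$. The result is
$$\partial^2s=\gamma:=-\frac14\Big(\frac{c_1}{c_1+2c_2}\operatorname{div}f+i\operatorname{curl}f\Big).\tag{3.7}$$

Suppose that $\gamma\not\equiv0$ and that some local solution has a biactive set of positive measure. Apply Theorem 2.5 with (3.6) at a regular point, which we take as the origin. By (2.11a), the polynomials $\varepsilon(Q)$ obtained for different $k$ are truncations of one formal power series. We thus get $s\in\mathbf C[[z,\bar z]]$ satisfying (3.7) and $s\bar s=\sigma_0^2/2$.

Since $\gamma$ is a nonzero polynomial,
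$$s=\sum_{j=0}^nb_j(\bar z)z^j,\qquad n\ge2,$$
where $b_j\in\mathbf C[[\bar z]]$ and $b_n$ is a nonzero polynomial. The series $\bar s$ has degree $n$ in $\bar z$. Therefore
$$\bar\partial^{\,n+1}(1/s)=0.\tag{3.8}$$
After multiplication by $s^{n+2}$, this is an identity in $\mathbf C[[\bar z]][z]$. So (3.8) also holds in the field $\mathbf K(z)$, where $\mathbf K$ is the field of formal Laurent series in $\bar z$.

Let $h\in\mathbf K[z]$ be a monic irreducible factor of $s$. The polynomial $\bar\partial h$ has lower degree than $h$, so it is zero or coprime to $h$. In the second case, each application of $\bar\partial$ would raise the order of the pole of $1/s$ at $h$ by one, contradicting (3.8). Hence $\bar\partial h=0$, that is, $h\in\mathbf C[z]$.

It follows that $s=b_n(\bar z)H(z)$ with a complex polynomial $H$ of degree $n$, and $b_n(0)H(0)\ne0$. By (3.8), $1/b_n$ is a polynomial, so $b_n$ is constant. Then $s$ is a nonconstant holomorphic polynomial of constant modulus, which is impossible.

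Conversely, let $\operatorname{div}f=\operatorname{curl}f=0$. Then $\bar f$ is a holomorphic polynomial. Choose a holomorphic polynomial $\varphi$ with $\varphi''=-\bar f/(2c_2)$, and set
$$u=\varphi(z)+\frac{\sigma_0}{\sqrt2\,c_1}\bar z.$$
The elastic stress of $u$ is in equilibrium with $f$ and satisfies $|\operatorname{dev}\sigma|=\sigma_0$. Hence $u$ is a local solution with $p=0$. Since $\Pi$ is not differentiable on $\partial K$, its kink set is all of $\Omega$. $\square$

*Remark 3.6.* The theorem applies to $f(x)=ax+b$ for every $a>0$ and $b\in\mathbb R^2$. This is the centrifugal force of a rotation at any nonzero speed, plus any constant force.

### 3.4. A Degenerate Example: Simple Shear

Without a condition on the data, a global minimizer need not be strongly stationary. Consider the static von Mises model with
$$\Omega=(0,1)^d,\qquad\Gamma_D=\partial\Omega\cap\{x_2=0\},\qquad\mathbb C=\mathbb H=\operatorname{id},\qquad\sigma_0=1,\qquad f=0.$$
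Put $\tau=(e_1\otimes e_2+e_2\otimes e_1)/\sqrt2$ and $\bar g=\tau\mathbf n$, where $\mathbf n$ is the outer normal. Let
$$U_{\rm ad}=\{t\bar g:0\le t\le2\},\qquad J=\int_\Omega\big(x_2-\tfrac12\big)\,p:\tau\,dx+\tfrac12\|g-\bar g\|_U^2.$$
The state belonging to $t\bar g$ is
$$\sigma=t\tau,\qquad p=(t-1)^+\tau,\qquad u=\sqrt2\,\big(t+(t-1)^+\big)x_2e_1.$$
The first term of $J$ vanishes for all these states. Hence $\bar g$ is the unique global minimizer.

Suppose that (3.3) holds at $\bar g$. The tangent cone contains $(0,\tau)$ and $(-\tau,0)$, so (3.3d) gives $(\mu+r):\tau\ge0$. Testing (3.3b) with $v=\sqrt2\min(x_2,\frac12)e_1$ gives
$$\int_{\Omega\cap\{x_2<1/2\}}(\varepsilon(w)-r):\tau\,dx=0.$$
By (3.3c), it follows that
$$0\le\int_{\Omega\cap\{x_2<1/2\}}(\mu+r):\tau\,dx=\int_{\Omega\cap\{x_2<1/2\}}\big(x_2-\tfrac12\big)\,dx=-\tfrac18,$$
a contradiction.

## 4. Conclusion

For the models considered here, a kink set of positive measure forces the smooth data to satisfy differential relations that do not involve the boundary conditions. Generic data violate these relations. For such data, boundary control of static and time-discrete elastoplasticity has a continuously differentiable control-to-state map. Strong stationarity is then necessary without artificial controls, and its adjoint system is not overdetermined. For Tikhonov-regularized objectives, strongly stationary points can be computed by a descent method.

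Two questions remain open. The first is to find an explicit nondegeneracy criterion in three dimensions, comparable to Theorem 3.5. The second concerns homogeneous bodies without body force. There, Theorem 2.5 shows that a solution has contact of infinite order with a formal solution of an overdetermined system at almost every biactive point. Classifying the exceptional loads from this information would require a unique continuation principle for the nonsmooth state equation, which we have not proved.

## Appendix A. Auxiliary Results

A sequence $(\varphi_n)$ is *bounded in measure* if $\sup_n|\{|\varphi_n|>M\}|\to0$ as $M\to\infty$.

**Lemma A.1.** *Let $k\ge0$. All functions below take values in a fixed finite-dimensional space.*

*(i) Every polynomial $T$ of degree at most $k$ satisfies $\sup_{B_s}|T|\le C(s/r)^k\|T\|_r$ for $s\ge r>0$.*

*(ii) Let $\varphi_n\in C^{k+1}(\overline{B_1})$ with $\nabla^{k+1}\varphi_n\to0$ uniformly. If $(\varphi_n)$ is bounded in measure, then a subsequence converges uniformly. If it converges in distributions, then it converges uniformly. In both cases, the limit is a polynomial of degree at most $k$.*

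*(iii) If $\varphi$ is smooth near $0$ and $r^{-k}\varphi(r\,\cdot)\to0$ on $B_1$ as $r\to0$, in measure or in distributions, then $\varphi(x)=O(|x|^{k+1})$.*

*Proof.* Part (i) follows from scaling and the equivalence of norms in finite dimensions.

In (ii), $\varphi_n$ differs from $T_n=j^k\varphi_n(0)$ by a sequence tending to zero uniformly. Suppose that $(T_n)$ is bounded in measure but not in norm. Then a normalized subsequence converges to a nonzero polynomial that vanishes almost everywhere, which is impossible. This proves the first claim. The second holds because distributional and uniform convergence agree on a finite-dimensional space of polynomials.

For (iii), suppose that the first nonzero homogeneous Taylor term of $\varphi$ has degree $i\le k$. Then $r^{-i}\varphi(r\,\cdot)$ converges uniformly to this term, contradicting the hypothesis. $\square$

We also use the following standard facts, see [2, Sections 2.2, 2.8, 2.9 and 8.9] and [6, Section 4]. A *Nash* manifold or map is one that is real analytic and semialgebraic.

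**Lemma A.2.**

*(i) Every semialgebraic set is a finite disjoint union of Nash submanifolds. Given a semialgebraic map on this set, the pieces can be chosen so that the map is Nash on each of them.*

*(ii) Every Nash submanifold of a Euclidean space has an open semialgebraic neighborhood with a Nash retraction onto it. Derivatives of Nash maps are Nash.*

*(iii) The image of a semialgebraic set under a semialgebraic map is semialgebraic. Its dimension is at most that of the original set, with equality if the map is injective. The dimension of a semialgebraic set is the maximum of its local dimensions and equals the dimension of its Zariski closure.*
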